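# Level compressibility of non-ergodic states from counting resonances, for general on-site disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

Resonances are expected to control both the spreading of eigenstates and the repulsion of levels. We make this quantitative for $N\times N$ matrices with arbitrary Hermitian hopping and i.i.d. on-site energies with a piecewise Lipschitz density, such as the box or the Gaussian. From the dressed hopping we define a threshold-free resonant weight $R$. At every size and energy resolution, $1-2R$ equals two quantities, up to an explicit error controlled by the typical level broadening. One is the logarithmic slope of the participation entropy of the local density of states. The other is the level compressibility, after a sample-dependent smooth density is subtracted.

Suppose that the density of states is positive and that the typical broadening vanishes as a power of the resolution. Then $R$ gives the eigenstate entropy up to a constant. For deterministic or independent hopping entries, the subtraction is also unnecessary in windows of up to a small power of $N$ levels. We verify this assumption for non-ergodic Rosenzweig-Porter ensembles. With one further scaling hypothesis, we obtain the Bogomolny-Giraud relation $\chi+D_1/d=1$. The result applies to the standard three-dimensional Anderson model under the usual scaling description of its critical point, which we assume and do not prove.

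## 1 Introduction

The loss of ergodicity in a disordered quantum system is usually diagnosed in one of two ways. One can look at the eigenstates and ask how many sites they occupy, or one can look at the eigenvalues and ask how strongly they repel. Both effects are attributed to resonances [1], so the two diagnostics should be related.

Kutlin and Vanoni [2] asked for a notion of resonance that needs no arbitrary threshold and predicts observables at finite size. They studied the addition of one site to the system and proposed a self-consistent criterion for the hopping of that site, written in the eigenbasis of the remaining ones. Together with an ansatz for the wave function, it approximates the participation entropy. They also listed level statistics among the observables that resonance counting had not reached.

There is a precise conjecture about what such a connection should give. At an Anderson transition, the variance of the number of levels in a window is $\chi$ times its mean, and the participation entropy in dimension $d$ grows as $(D_1/d)\ln N$ [3]. Chalker, Kravtsov and Lerner [4] proposed a relation between $\chi$ and the dimension $D_2$, which turned out to hold only for weak multifractality. Bogomolny and Giraud [5] then conjectured that
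$$\chi+D_1/d=1. \tag{1}$$
They supported it by perturbation theory and numerics, and singled out the three-dimensional Anderson model as the most important example. Recent numerical studies test it in several lattice models [6,7].

Our main result, Theorem 1, derives a finite-size, scale-by-scale version of Eq. (1) from the site-addition picture. It assumes nothing about the hopping and uses no solvable form of the disorder. Its small parameter is the typical level broadening, which is the order parameter of the Anderson transition. The theorem is therefore informative for non-ergodic states, including critical ones, and not in a metal. Eq. (1) follows in Theorem 3, under two stated hypotheses on the critical point.

Several ingredients are classical. The imaginary part of the self-energy as an order parameter goes back to Ref. [8], and averaging over one on-site energy to Refs. [9,10]. Refs. [11,12] bound level correlations by such averaging. Subtracting from each diagonal resolvent entry its one-site average is the starting point of fluctuation averaging [13]. Here we evaluate the resulting variance, instead of bounding it, by means of a two-site estimate.

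Sec. 2 introduces the observables and Sec. 3 states the general results. Secs. 4 and 5 apply them to Rosenzweig-Porter (RP) models and to the Anderson transition. The proofs are in Sec. 6, with auxiliary estimates in the appendices.

## 2 Background and motivation

### 2.1 Site addition and dressed hopping

We consider
$$H=T+\sum_{x=1}^N\varepsilon_x|x\rangle\langle x|,\qquad N\ge2 .$$
The Hermitian matrix $T$ is deterministic, or random and independent of the $\varepsilon_x$. The $\varepsilon_x$ are i.i.d. with density $f$. **Throughout, $f$ has a finite set $\mathcal J$ of jumps, and between them it is Lipschitz with a bounded, integrable derivative.**

We write $\mathbb E$ for the full average and $\mathbb E_x$ for the average over $\varepsilon_x$ alone. For complex variables, $\operatorname{Var}X=\mathbb E|X-\mathbb EX|^2$. Constants $C$ depend only on $f$ and on the constants in the hypotheses in force.

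Let $z=E+i\eta$ with $0<\eta\le1$, and put $G=(H-z)^{-1}$ and $X=\operatorname{Tr}G$. Remove site $x$, and let $E_n$ and $|n\rangle$ be the levels and eigenstates of the remaining matrix $H^{(x)}$. As in Ref. [2], $v_n=\langle n|T|x\rangle$ is the dressed hopping. We set $\omega_n=E_n-E$. The Schur formula gives
$$G_{xx}=\frac1{\varepsilon_x-\zeta_x},\qquad \zeta_x(z)=z-T_{xx}+\sum_n\frac{|v_n|^2}{E_n-z},$$
where $\zeta_x$ does not depend on $\varepsilon_x$. Its imaginary part is the level broadening,
$$\Gamma_x=\eta\Big(1+\sum_n\frac{|v_n|^2}{\omega_n^2+\eta^2}\Big),\qquad\text{and}\qquad |\zeta_x'|\le\Gamma_x/\eta . \tag{2}$$

Let $X^{(x)}=\operatorname{Tr}(H^{(x)}-z)^{-1}$. The logarithmic derivative of $\det(H-z)=(\varepsilon_x-\zeta_x)\det(H^{(x)}-z)$ gives
$$X-X^{(x)}=\zeta_x'G_{xx},\qquad |X-X^{(x)}|\le1/\eta . \tag{3}$$
We also use the Ward identity
$$\sum_y|G_{xy}|^2=\sum_y|G_{yx}|^2=\operatorname{Im}G_{xx}/\eta=|G_{xx}|^2\,\Gamma_x/\eta . \tag{4}$$
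Finally, with $m(\zeta)=\int f(\varepsilon)(\varepsilon-\zeta)^{-1}d\varepsilon$ and $m_x=m(\zeta_x)$,
$$\mathbb E_xG_{xx}=m_x,\qquad \mathbb E_x|G_{xx}|^2=\frac{\operatorname{Im}m_x}{\Gamma_x},\qquad 0<\operatorname{Im}m_x\le\pi\|f\|_\infty . \tag{5}$$

### 2.2 Entropy and compressibility at finite resolution

Let $P_x=\operatorname{Im}G_{xx}$ and $\nu=\mathbb E\operatorname{Im}X=\pi N\rho(\eta)$, so that $\rho$ is the mean density of states at resolution $\eta$. The participation entropy of the local density of states and its slope are
$$S(\eta)=-\mathbb E\sum_x\frac{P_x}{\nu}\ln\frac{P_x}{\nu},\qquad \sigma(\eta)=\frac{dS}{d\ln\eta}.$$
Thus $\sigma$ measures how quickly the occupied volume grows when more eigenstates are included.

For the eigenpairs $(\lambda_k,\psi_k)$ of $H$, put $w_k=\eta/((\lambda_k-E)^2+\eta^2)$. The mean participation entropy of the eigenstates near $E$ is
$$S_\psi=-\frac1\nu\,\mathbb E\sum_kw_k\sum_x|\psi_k(x)|^2\ln|\psi_k(x)|^2\qquad\text{at }\eta=1/N .$$
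We write $D=\lim S_\psi/\ln N$ when this limit exists. On a lattice, $D=D_1/d$. Appendix B shows that, if $\rho(1/N)$ and $\rho(1)$ are bounded below, then
$$S(1/N)=S_\psi+O(1),\qquad S(1)=\ln N+O(1). \tag{6}$$

We measure level fluctuations with the same smooth window, defining the compressibility as
$$\chi(\eta)=\eta\operatorname{Var}X/\nu .$$
For a stationary spectrum with form factor $K(t)$, this is $\int_0^\infty2\eta e^{-2\eta t}K(t)\,dt$. It equals $1$ for Poisson levels, and for wide windows it tends to the usual compressibility $K(0^+)$. All our statements concern this smooth-window definition.

## 3 Resonance counting without a threshold

Perturbation theory assigns the occupation $|v_n|^2/\omega_n^2$ to level $n$. We regularize this at resolution $\eta$ and normalize it:
$$\pi_n=\frac{|v_n|^2/(\omega_n^2+\eta^2)}{1+\sum_j|v_j|^2/(\omega_j^2+\eta^2)},\qquad r_x=\sum_n\pi_n\frac{\eta^2}{\omega_n^2+\eta^2}.$$
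Here $\pi_n$ is exactly the weight of level $n$ in the normalized state $G|x\rangle$. Hence $r_x\in[0,1)$ is the part of that state carried by levels within about $\eta$ of $E$. The **resonant weight** is its average over sites, weighted by the local density of states:
$$R(\eta)=\frac1\nu\sum_x\mathbb E[P_xr_x].$$

Two more quantities enter the result. The first is the order parameter
$$\varphi(\eta)=\frac1N\sum_x\mathbb E\frac{\Gamma_x}{s(\zeta_x)},\qquad s(\zeta)=\max\big\{\operatorname{Im}\zeta,\ \min\{1,\operatorname{dist}(\zeta,\mathcal J)\}\big\}.$$
If $f$ has no jumps, $\varphi$ is simply the average of $\min\{1,\Gamma_x\}$. In general $\min\{1,\Gamma_x\}\le\Gamma_x/s(\zeta_x)\le1$.

The second is the smooth part of the trace,
$$Y=\sum_xm_x,\qquad \chi_Y=\eta\operatorname{Var}Y/\nu\ge0 .$$
By Eq. (5), $\operatorname{Im}Y/\pi$ is a sample-dependent level density bounded by $N\|f\|_\infty$. Subtracting it is a form of unfolding.

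**Theorem 1.** *Let $\Lambda=\ln(e/\eta)$. For every $T$, $N$, $E$ and $0<\eta\le1$, each of the three numbers*
$$\sigma(\eta),\qquad \frac{\eta\,\mathbb E|X-Y|^2}{\nu},\qquad \chi(\eta)-\chi_Y(\eta)$$
*differs from $1-2R(\eta)$ by at most $C\Lambda^2\varphi(\eta)/\rho(\eta)^2$. The constant depends only on $f$.*

To use the theorem, we need the order parameter to be small. For a sequence of models and energies, we formulate this as follows.

**Hypothesis A.** There are $K$ and $\kappa\in(0,1]$ such that, for all large $N$ and all $1/N\le\eta\le1$,
$$\rho(\eta)\ge1/K,\qquad \varphi(\eta)\le K\eta^\kappa .$$

**Theorem 2.** *Assume Hypothesis A.*

*(a) The resonant weight determines the eigenstate entropy:*
$$S_\psi=2\int_{1/N}^1R(\eta)\frac{d\eta}\eta+O(1).$$

*(b) For $1/N\le\eta\le1$,*
$$\int_\eta^1\chi(t)\frac{dt}t\ \ge\ \ln N-S(\eta)-C\ \ge\ \kappa\ln\frac1\eta-C' .$$
*In particular, $S_\psi\ge\int_{1/N}^1(1-\chi)\,d\eta/\eta-C$.*

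*(c) Suppose also that the entries of $T$ on and above the diagonal are independent, which includes deterministic $T$. With $c=\kappa/(2+\kappa)$,*
$$|\chi(L/N)-\sigma(L/N)|\le C\,L\,N^{-c}\ln^2N\qquad\text{for }1\le L\le N^c .$$

Part (a) gives the support volume $e^{S_\psi}$ up to a bounded factor. Part (b) is one inequality of Eq. (1), averaged over logarithmic scales. It also shows that Hypothesis A forces this average of $\chi$ to be positive.

Part (c) covers the regime in which $\chi$ is normally defined, with $N\to\infty$ taken at a fixed number $L$ of levels. There the ordinary compressibility and the entropy slope agree asymptotically for every $L\ge1$, with no unfolding and no averaging over scales.

## 4 Rosenzweig-Porter models

Hypothesis A can be proved when the hopping is weak in an averaged sense.

**Proposition 1.** *Let $T$ be real symmetric. Suppose that its entries on and above the diagonal are independent and symmetrically distributed, with*
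$$\mathbb E\min\{1,T_{xy}^2\}\le N^{-1-b}\qquad\text{for some }b\in(0,1].$$
*Fix $E\notin\mathcal J$ with $f(E)>0$. Then Hypothesis A holds for every $\kappa\in(0,b)$, and so does all of Theorem 2.*

The proof is in Appendix C. For the Gaussian RP model [14], the condition is $\gamma>1$.

For the log-normal RP model in the notation of Ref. [2], one has $\mathbb E|T_{xy}|^q=N^{-\gamma q/2+p\gamma q^2/4}$. Choosing $q=\min\{2,1/p\}$, the condition holds for $\gamma>1/(1-p)$ when $p\le1/2$, and for $\gamma>4p$ when $p\ge1/2$. This is the whole region beyond the ergodic transition predicted in Ref. [15].

A heuristic check, not used in any proof, is instructive. In the Gaussian fractal phase $1<\gamma<2$, replace the sums over $n$ by integrals. This gives
$$\Gamma_x\approx\eta+\Gamma_0,\qquad 1-2R\approx\frac{\eta}{\eta+\Gamma_0},\qquad \Gamma_0\propto N^{1-\gamma}.$$
It reproduces both $D=2-\gamma$ and the known crossover from rigid to Poisson statistics at the scale $\Gamma_0$ [14,16]. Below that scale $\chi\approx0$, although $D<1$. So the microscopic form of Eq. (1) needs a hypothesis that excludes an intermediate energy scale.

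## 5 Resonance counting at the Anderson transition

For the box distribution, $\varphi$ also records the distance of $\zeta_x$ from the edges of the box. On a lattice this imposes no additional condition, as Appendix C shows.

**Proposition 2.** *Let $T$ be deterministic with zero diagonal and $\sum_y|T_{xy}|\le K$, and let $\operatorname{dist}(E,\mathcal J)\ge1/K$. If $a\in(0,1]$ and $\mathbb P(\Gamma_x>\eta^a)\le K\eta^a$ for every $x$, then $\varphi(\eta)\le C\eta^{a/2}$.*

Hypothesis A thus asks for a positive density of states and a power-law decay of the typical broadening. Both belong to the standard multifractal description of the transition [3].

We now give two alternative ways to exclude an intermediate scale. By the *scaling limit* we mean any sequence along which $\eta\to0$ and $N\eta\to\infty$.

**Hypothesis B.** The entries of $T$ on and above the diagonal are deterministic or independent, and $\sigma(\eta)$ converges to a constant in the scaling limit.

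**Hypothesis B′.** The sites form a $d$-dimensional discrete torus, and $T$ is a deterministic nearest-neighbour hopping with $|T_{xy}|\le1$. For some $\theta>0$ with $d\theta<1+\kappa$, and all $1/N\le\eta\le1$,
$$\mathbb E|G_{xy}|^2\le K\eta^{-K}\exp\big(-\eta^\theta|x-y|/K\big).$$

Hypothesis B says that the local density of states has a single information exponent, as in the scaling picture of Ref. [17]. Hypothesis B′ limits the spreading of wave packets. Critical dynamics is expected to give $\theta=1/d$ [18], which satisfies it with room to spare. Neither hypothesis refers to level statistics.

**Theorem 3.** *(a) Under Hypotheses A and B, the dimension $D$ exists and*
$$\lim_{L\to\infty}\ \limsup_{N\to\infty}\big|\chi(L/N)+D-1\big|=0 .$$

*(b) Under Hypotheses A and B′, there is $c'>0$ such that $|\chi(\eta)-\sigma(\eta)|\le C\eta^{c'}$ for all $1/N\le\eta\le1$, and*
$$S_\psi=\int_{1/N}^1\big(1-\chi(\eta)\big)\frac{d\eta}\eta+O(1).$$
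*If in addition $\chi(\eta)\to\chi$ in the scaling limit, then $D$ exists and $\chi+D=1$.*

Table 1 collects the results.

| Assumption | Conclusion |
|---|---|
| Regularity of $f$ only | $\sigma=1-2R=\chi-\chi_Y$, up to $C\Lambda^2\varphi/\rho^2$ |
| A | $S_\psi$ from $R$; lower bound on the scale-averaged $\chi$ |
| A, deterministic or independent hopping | $\chi=\sigma+o(1)$ for $1\le L\ll N^c/\ln^2N$ |
| A and B | Eq. (1), with $N\to\infty$ before $L\to\infty$ |
| A and B′ | $\chi=\sigma+O(\eta^{c'})$ at all scales; Eq. (1) if $\chi$ converges |

*Table 1: Assumptions and conclusions.*

## 6 Microscopic derivation

We use three elementary bounds, proved in Appendix A. For $\operatorname{Im}\zeta,\operatorname{Im}\tilde\zeta\ge\eta$,
$$|m(\zeta)|\le C\Lambda,\qquad |m(\zeta)|+|m'(\zeta)|\le\frac{C\Lambda}{s(\zeta)},\qquad |m(\zeta)-m(\tilde\zeta)|\le\frac{C\Lambda|\zeta-\tilde\zeta|}{s(\zeta)} . \tag{7}$$

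Since $\operatorname{Re}(\omega-i\eta)^{-2}=(\omega^2+\eta^2)^{-1}-2\eta^2(\omega^2+\eta^2)^{-2}$, we have $\eta\operatorname{Re}\zeta_x'/\Gamma_x=1-2r_x$. As $r_x$ does not depend on $\varepsilon_x$, it follows that
$$\eta\sum_x\mathbb E\Big[\frac{\operatorname{Im}m_x}{\Gamma_x}\operatorname{Re}\zeta_x'\Big]=\nu(1-2R). \tag{8}$$
We will find this expression both in the variance and in the entropy.

### 6.1 Adding one site

Let $Z=X-Y=\sum_x(G_{xx}-m_x)$. Its $x$-th term has zero average over $\varepsilon_x$, so it is uncorrelated with $X^{(x)}$. Eqs. (3) and (5) give
$$\mathbb E[Z\bar X]=\sum_x\mathbb E\Big[\overline{\zeta_x'}\Big(\frac{\operatorname{Im}m_x}{\Gamma_x}-|m_x|^2\Big)\Big].$$
By Eqs. (2) and (7), $\eta|\zeta_x'||m_x|^2\le C\Lambda^2\Gamma_x/s(\zeta_x)$. Therefore
$$\eta\operatorname{Re}\mathbb E[Z\bar X]=\nu(1-2R)+O(\Lambda^2N\varphi). \tag{9}$$

### 6.2 Adding two sites

The key estimate says that $Z$ is almost uncorrelated with the smooth part $Y$.

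**Lemma 1.** *For every $T$, $\ \eta\,|\mathbb E[Z\bar Y]|\le C\Lambda^2N\varphi$.*

*Proof.* Expand $\mathbb E[Z\bar Y]=\sum_{x,y}\mathbb E[(G_{xx}-m_x)\bar m_y]$. The terms with $x=y$ vanish. For $x\ne y$, the factor $m_y$ does not depend on $\varepsilon_y$. The term is therefore the expectation of $\operatorname{Cov}_x(g,m_y)$, where $g=\mathbb E_yG_{xx}$ and the covariance is taken over $\varepsilon_x$.

By the Schur formula, the block of $G$ on the sites $x,y$ is the inverse of
$$\begin{pmatrix}\varepsilon_x-\alpha&-b_1\\-b_2&\varepsilon_y-\beta\end{pmatrix}.$$
Here $\alpha,\beta,b_1,b_2$ depend on neither $\varepsilon_x$ nor $\varepsilon_y$, and $\operatorname{Im}\alpha\ge\eta$. Put $u=1/(\varepsilon_x-\alpha)$ and $B=b_1b_2$. Inverting the matrix gives
$$\zeta_y=\beta+Bu,\qquad G_{xx}=u+Bu^2G_{yy},\qquad G_{xy}G_{yx}=Bu^2G_{yy}^2 .$$
In particular, $g=u+Bu^2m(\zeta_y)$.

Define $A_{xy}=|B||u|^2=|G_{xy}G_{yx}|/|G_{yy}|^2$. The Cauchy-Schwarz inequality and Eq. (4) imply
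$$\sum_{x\ne y}A_{xy}\le\Gamma_y/\eta\qquad\text{for each }y. \tag{10}$$

Let a tilde denote replacing $\varepsilon_x$ by an independent copy. Then $\operatorname{Cov}_x(g,m_y)$ is half the average of $(g-\tilde g)\overline{(m_y-\tilde m_y)}$.

Suppose first that $|u|\ge|\tilde u|$. Then $|\zeta_y-\tilde\zeta_y|\le2|B||u|$, and Eq. (7) gives
$$|g-\tilde g|\le2|u|+C\Lambda\Big(\frac{A_{xy}}{s(\zeta_y)}+\frac{\tilde A_{xy}}{s(\tilde\zeta_y)}\Big),\qquad |m_y-\tilde m_y|\le C\Lambda\min\Big\{1,\frac{|B||u|}{s(\zeta_y)}\Big\}.$$
Multiply the term $2|u|$ by the second entry of the minimum, and the other terms by the first. This yields
$$|g-\tilde g|\,|m_y-\tilde m_y|\le C\Lambda^2\Big(\frac{A_{xy}}{s(\zeta_y)}+\frac{\tilde A_{xy}}{s(\tilde\zeta_y)}\Big).$$
This bound is symmetric in the two copies, so it also holds when $|u|<|\tilde u|$. Hence
$$|\operatorname{Cov}_x(g,m_y)|\le C\Lambda^2\,\mathbb E_x\frac{A_{xy}}{s(\zeta_y)} .$$
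Take the full expectation and sum over $x$ using Eq. (10). The remaining sum over $y$ is at most $C\Lambda^2N\varphi/\eta$. ∎

Since $\mathbb EZ=0$, we have the exact identities
$$\mathbb E|Z|^2=\operatorname{Re}\mathbb E[Z\bar X]-\operatorname{Re}\mathbb E[Z\bar Y],\qquad \operatorname{Var}X=\mathbb E|Z|^2+2\operatorname{Re}\mathbb E[Z\bar Y]+\operatorname{Var}Y . \tag{11}$$
Together with Eq. (9), Lemma 1 and $\rho\le\|f\|_\infty$, they prove the two variance statements of Theorem 1.

### 6.3 The slope of the entropy

Write $S=\ln\nu-I/\nu$, where $I=\sum_x\mathbb E[P_x\ln P_x]$. We have $\partial_\eta P_x=\operatorname{Re}(\zeta_x'G_{xx}^2)$. Since $|\partial_\eta P_x|\le P_x/\eta$ and $P_x\le1/\eta$, we may differentiate under the expectation.

Fix $\zeta$ with $\Gamma=\operatorname{Im}\zeta\ge\eta$, and put $\mathcal G=1/(\varepsilon-\zeta)$ and $P=\Gamma|\mathcal G|^2$. Then $\mathcal G^2=-\partial_\varepsilon\mathcal G$ and $\partial_\varepsilon\ln P=-\mathcal G-\bar{\mathcal G}$. Let $df$ be the derivative measure of $f$, including its jumps. Integrating by parts, and using $\int\mathcal G\,df=\int f\mathcal G^2d\varepsilon$, we obtain
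$$\int f\,(1+\ln P)\,\mathcal G^2\,d\varepsilon=-\frac{\operatorname{Im}m(\zeta)}\Gamma+h(\zeta),\qquad h(\zeta)=\int\mathcal G\ln P\,df . \tag{12}$$

We claim that $\Gamma|h(\zeta)|\le C\Lambda^2\Gamma/s(\zeta)$. There are two cases.

- If $\Gamma\ge1$, then $P\le1$ and $\Gamma/s=1$. The first identity in Eq. (12) gives $\Gamma|h|\le\int fP(2+|\ln P|)\,d\varepsilon\le3$.
- If $\Gamma<1$, then $|\mathcal G||\ln P|\le3\Lambda|\mathcal G|+1$, because $\eta\le\Gamma$ and $|\mathcal G|\le1/\eta$. Eq. (A.1) then gives $|h|\le C\Lambda^2/s$.

Combining this with Eqs. (2) and (8),
$$\eta\,\partial_\eta I=-\nu(1-2R)+O(\Lambda^2N\varphi).$$
Similarly, $\eta|\partial_\eta\nu|\le\sum_x\mathbb E[\Gamma_x|m'(\zeta_x)|]\le C\Lambda N\varphi$. Also $|I|\le\nu\Lambda+N$. Therefore
$$\sigma=\frac{\eta\,\partial_\eta\nu}\nu\Big(1+\frac I\nu\Big)-\frac{\eta\,\partial_\eta I}\nu=1-2R+O(\Lambda^2\varphi/\rho^2).$$
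This completes the proof of Theorem 1. ∎

### 6.4 Proof of Theorem 2

**Part (a).** Under Hypothesis A, the error in Theorem 1 has a bounded integral against $d\eta/\eta$. Eq. (6) gives
$$S_\psi=\ln N-\int_{1/N}^1\sigma\,\frac{d\eta}\eta+O(1), \tag{13}$$
and we substitute $1-2R$ for $\sigma$.

**Part (b).** The first inequality follows in the same way from $\chi_Y\ge0$. For the second, change variables to $t=(\varepsilon_x-\operatorname{Re}\zeta_x)/\Gamma_x$:
$$\mathbb E_x[P_x\ln P_x]=-\operatorname{Im}m_x\ln\Gamma_x-\int f(\operatorname{Re}\zeta_x+\Gamma_xt)\frac{\ln(1+t^2)}{1+t^2}\,dt .$$
The integral is bounded. For $\Gamma_x\ge1$, so is $\operatorname{Im}m_x\ln\Gamma_x$, because $\operatorname{Im}m_x\le1/\Gamma_x$. Jensen's inequality with the weights $\operatorname{Im}m_x/\nu$ now gives
$$\frac I\nu\ge-\ln\Big(\frac1\nu\sum_x\mathbb E\big[\operatorname{Im}m_x\min\{1,\Gamma_x\}\big]\Big)-C\ge\kappa\ln\frac1\eta-C' .$$
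Since $S=\ln\nu-I/\nu$, this is the second inequality. The statement about $S_\psi$ follows from Eq. (6).

**Part (c).** By Theorem 1, it remains to bound $\chi_Y$. We use the Efron-Stein inequality [19]: if $X$ is a function of independent blocks of variables and $X^{(x)}$ does not depend on block $x$, then $\operatorname{Var}X\le\sum_x\mathbb E|X-X^{(x)}|^2$.

Take block $x$ to consist of $\varepsilon_x$ and the $T_{xy}$ with $y\ge x$. Eq. (3) gives $\operatorname{Var}X\le N/\eta^2$. By Eq. (11) and Lemma 1,
$$\operatorname{Var}Y\le CN/\eta^2 . \tag{14}$$

We apply this at the larger resolution $\eta_0=N^{-1/(2+\kappa)}$, where it reads $\operatorname{Var}Y(\eta_0)\le CN^{2-c}$. To pass down to $\eta=L/N\le\eta_0^2$, note that Eqs. (2) and (7) give
$$t\,|\partial_tm_x(t)|\le C\ln(e/t)\,\frac{\Gamma_x(t)}{s(\zeta_x(t))}, \tag{15}$$
where $t$ denotes the resolution. The site average of $\Gamma_x/s(\zeta_x)$ lies in $[0,1]$ and has mean $\varphi$, so its $L^2$ norm is at most $\sqrt\varphi$. Hence
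$$\|Y(\eta)-Y(\eta_0)\|_2\le CN\ln N\int_\eta^{\eta_0}\sqrt{\varphi(t)}\,\frac{dt}t\le CN^{1-c/2}\ln N .$$
Thus $\operatorname{Var}Y(\eta)\le CN^{2-c}\ln^2N$, and $\chi_Y\le CLN^{-c}\ln^2N$. The error in Theorem 1 obeys the same bound, since $\eta^\kappa\le N^{-c}$. ∎

### 6.5 Proof of Theorem 3

**Part (a).** By Theorem 1, $\sigma$ is bounded on $[1/N,1]$. Let $\sigma_*$ be its scaling limit. Eq. (13) then gives $D=1-\sigma_*$.

Hypothesis B also implies $\lim_L\limsup_N|\sigma(L/N)-\sigma_*|=0$, since otherwise a diagonal sequence would violate it. At fixed $L$, Theorem 2(c) allows us to replace $\sigma$ by $\chi$.

**Part (b).** We show that $\chi_Y$ is small at every scale. Let $G^r$ be the resolvent of $H$ restricted to the ball of integer radius $r$ about $x$, in the graph distance. Put $m_x^r=\mathbb E_xG^r_{xx}$. The resolvent identity gives
$$|G_{xx}-G^r_{xx}|\le\frac{2d}\eta\sum_{|y-x|=r+1}|G_{yx}| .$$
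By Hypothesis B′,
$$\|m_x-m_x^r\|_2\le e(r):=Cr^{d-1}\eta^{-C}\exp\big(-\eta^\theta r/(2K)\big).$$
Set $r_j=2^j\lceil C_1\Lambda\eta^{-\theta}\rceil$. For $C_1$ large enough, $\sum_{j\ge0}r_j^{d/2}e(r_j)\le C$.

For $\eta\le1/2$, let $q_x=m_x(\eta)-m_x(2\eta)$, and define $q_x^r$ in the same way. Eq. (15) and Hypothesis A give
$$\sum_x\|q_x\|_2^2\le C\Lambda^2N\eta^\kappa .$$

If each variable $a_x$ depends only on the disorder within distance $r$ of $x$, then $\operatorname{Var}\sum_xa_x\le Cr^d\sum_x\|a_x\|_2^2$. Apply this to each term of
$$q_x=q_x^{r_0}+\sum_{j\ge0}\big(q_x^{r_{j+1}}-q_x^{r_j}\big).$$
The triangle inequality for the standard deviation yields
$$\operatorname{Var}\big(Y(\eta)-Y(2\eta)\big)^{1/2}\le C\sqrt N\big(1+\Lambda^{1+d/2}\eta^{(\kappa-d\theta)/2}\big).$$

Sum over the at most $C\Lambda$ dyadic steps that lead from $\eta$ into $(1/2,1]$, where Eq. (14) gives $\operatorname{Var}Y\le CN$. The result is
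$$\chi_Y(\eta)\le C\Lambda^{4+d}\big(\eta+\eta^{1+\kappa-d\theta}\big).$$
Theorem 1 now gives $|\chi-\sigma|\le C\eta^{c'}$ for any $0<c'<\min\{\kappa,1+\kappa-d\theta\}$. The entropy formula follows from Eq. (13). Dividing it by $\ln N$ proves the last statement, because $\chi$ is bounded. ∎

## 7 Conclusion

A single quantity computed from the dressed hopping, the resonant weight $R$, controls both the growth of the participation entropy and the fluctuations of the levels of non-ergodic states. The reason is that the derivative $\zeta_x'$ governs both the change of the spectrum when a site is added and the change of that site's broadening with the resolution. When the broadening is small, the shape of the on-site distribution drops out of the relation between the two.

Theorem 1 holds for every hopping matrix, and Theorem 2 is unconditional for the RP ensembles of Sec. 4. For the three-dimensional Anderson model with box or Gaussian disorder, Eq. (1) is reduced to the standard scaling properties of the critical Green function. Proving those properties remains open. Our error bound also gives no information in a metal, where the typical broadening stays of order one.

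## A Bounds on the one-site average

Let $\Gamma=\operatorname{Im}\zeta\ge\eta$. For a bounded integrable function $k$, splitting the integral at $|\varepsilon-\operatorname{Re}\zeta|=1$ gives
$$\int\frac{|k(\varepsilon)|}{|\varepsilon-\zeta|}\,d\varepsilon\le\|k\|_1+C\Lambda\|k\|_\infty .$$
With $k=f$, this shows $|m|\le C\Lambda$ and $\mathbb E_x|G_{xx}|\le C\Lambda$.

If $\Gamma<1$, then $s(\zeta)=\min\{1,\operatorname{dist}(\zeta,\mathcal J)\}$. Taking $k=f'$ and adding the jumps, we obtain
$$|m'(\zeta)|\le\int\frac{|df|(\varepsilon)}{|\varepsilon-\zeta|}\le\frac{C\Lambda}{s(\zeta)} . \tag{A.1}$$
If $\Gamma\ge1$, then $s=\Gamma$ and $|m|,|m'|\le1/\Gamma$. This proves the first two bounds in Eq. (7).

For the third, note that $s$ is 1-Lipschitz. If $|\zeta-\tilde\zeta|\le s(\zeta)/2$, integrate the bound on $m'$ along the segment between the two points. Otherwise use $|m|\le C\Lambda$ at both points.

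## B The entropy at the smallest and largest resolution

At $\eta=1$ we have $P_x\le1$, so $0\le-I\le N$. Hence $S(1)=\ln N+O(1)$.

Now let $\eta=1/N$. Denote by $\mathbb Q$ the average over the sample, $k$ and $x$ with probability weight $w_k|\psi_k(x)|^2/\nu$. Since $P_x=\sum_kw_k|\psi_k(x)|^2$,
$$S_\psi-S(\eta)=\mathbb Q\ln\frac{P_x}{\nu|\psi_k(x)|^2}.$$

By Jensen's inequality, this is at most $\ln\big(\mathbb E(\operatorname{Im}X)^2/\nu^2\big)$. Following the argument of Ref. [12], Eqs. (3) and (5) give
$$\mathbb E(\operatorname{Im}X)^2\le\sum_x\mathbb E\big[P_x(\operatorname{Im}X^{(x)}+1/\eta)\big]\le\pi\|f\|_\infty N(\nu+2/\eta)\le C\nu^2 .$$

For the lower bound, $P_x\ge w_k|\psi_k(x)|^2$ implies
$$S_\psi-S(\eta)\ge-\ln(\eta\nu)-\mathbb Q\ln\Big(1+\frac{(\lambda_k-E)^2}{\eta^2}\Big).$$
Here $\eta\nu=\pi\rho\le C$. By Eq. (5), the mean level density is at most $N\|f\|_\infty$. The last average is therefore at most $(N\|f\|_\infty/\nu)\int\ln(1+t^2)(1+t^2)^{-1}dt\le C$. This proves Eq. (6).

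## C Estimates of the order parameter

*Proof of Proposition 1.* Replace by zero the entries of row $x$ whose modulus exceeds $1$, and call the result $\hat T$. This changes the row with probability at most $N^{-b}$. The truncated entries are centered, independent of $H^{(x)}$, and have variance at most $N^{-1-b}$. With $G^{(x)}=(H^{(x)}-z)^{-1}$, the truncated self-energy satisfies
$$\hat\zeta_x-z=-\hat T_{xx}+\sum_{y\ne x}\hat T_{xy}^2G^{(x)}_{yy}+\sum_{\substack{y,u\ne x\\y\ne u}}\hat T_{xy}G^{(x)}_{yu}\hat T_{ux}.$$

The first term has mean modulus at most $N^{-b}$. By Appendix A, the second has mean modulus at most $C\Lambda N^{-b}$. By Eqs. (4) and (5), the third has second moment at most $CN^{-1-2b}/\eta\le CN^{-2b}$. Therefore
$$\mathbb E\min\{1,|\zeta_x-z|\}\le CN^{-b}\ln N .$$

When $|\zeta_x-z|$ is below a small constant, $s(\zeta_x)$ and $\operatorname{Im}m(\zeta_x)$ are bounded below, because $E\notin\mathcal J$ and $f(E)>0$. Also $\Gamma_x\le\eta+|\zeta_x-z|$. For large $N$ and $\eta\ge1/N$, it follows that $\rho$ is bounded below and that $\varphi\le C(\eta+N^{-b}\ln N)\le C\eta^\kappa$. ∎

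*Proof of Proposition 2.* For $j\in\mathcal J$, let $H^j$ and $G^j$ be the Hamiltonian and resolvent with $\varepsilon_x$ set to $j$. Then
$$\frac{\Gamma_x}{|j-\zeta_x|}=\big(\Gamma_x\operatorname{Im}G^j_{xx}\big)^{1/2}.$$

We first show that $\mathbb E\operatorname{Im}G^j_{xx}\le C$. The vector $v=T|x\rangle$ equals $(H^j-j)|x\rangle$, so its spectral measure is $(\lambda-j)^2$ times that of $|x\rangle$. Splitting the spectrum at $|\lambda-j|=1/(2K)$ gives
$$\operatorname{Im}G^j_{xx}\le4K^2\big(\eta+\operatorname{Im}\langle v|G^j|v\rangle\big).$$
Positivity of $\operatorname{Im}G^j$ implies $\operatorname{Im}\langle v|G^j|v\rangle\le K\sum_{y\ne x}|T_{yx}|\operatorname{Im}G^j_{yy}$. This has bounded mean by Eq. (5).

Finally, on the event $\Gamma_x\le\eta^a$,
$$\frac{\Gamma_x}{s(\zeta_x)}\le\eta^a+\sum_{j\in\mathcal J}\big(\eta^a\operatorname{Im}G^j_{xx}\big)^{1/2}.$$
On the complement, the ratio is at most $1$. Averaging gives $\varphi\le C\eta^{a/2}$. ∎
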